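# A short proof that uniquely solvable monotone equilibrium problems in finite dimensions are well-posed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fang, Hu and Huang proved that a parametric equilibrium problem in finite dimensions, under monotonicity, convexity and continuity assumptions, is well-posed exactly when it is uniquely solvable. We give a direct and self-contained proof that does not treat bounded and unbounded approximating sequences separately. It also weakens their joint continuity assumption to lower semicontinuity. We include short proofs of their two metric characterizations for equilibrium problems. Finally, we treat optimization problems with equilibrium constraints, obtaining the diameter criterion for complete parameter sets and the uniqueness criterion for convex finite-dimensional data.

*Keywords:* Equilibrium problems; Equilibrium constraints; Well-posedness; Monotone bifunctions; Approximate solutions

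## 1. Introduction

A problem is well-posed in the sense of Tykhonov [1] when it has exactly one solution and increasingly accurate approximate solutions are forced to converge to it. For minimization problems, Furi and Vignoli [2] expressed this property through the diameters of approximate solution sets; see also [3]. Lignola and Morgan [4] studied it for parametric variational inequalities and for optimization problems constrained by them. Fang, Hu and Huang [5] extended that theory to the equilibrium problems of Blum and Oettli [6]. Later developments include other notions of well-posedness [7], bilevel problems [8] and split problems [9,10].

The central result of [5] is its Theorem 3.3. In finite dimensions, under monotonicity, convexity and continuity assumptions, unique solvability already implies well-posedness. The proof has two stages. An approximating sequence is first shown to be bounded, by rescaling a hypothetical unbounded one and reaching a contradiction. A second limiting argument then identifies its cluster points. The same two stages appear in [5, Theorem 4.5] and in the more recent proof of [9, Theorem 4.1].

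In this paper we show that one stage is enough. If $p$ is the solution and $\{u_n\}$ is an approximating sequence, we work with
$$
w_n=p+\frac{u_n-p}{1+\|u_n-p\|}.
$$
This sequence is bounded by construction, and it tends to $p$ exactly when $\{u_n\}$ does. A single inequality shows that its cluster points are solutions. This proves the theorem of [5], with lower semicontinuity in place of continuity (Theorem 3.3). We also shorten the proofs of the metric characterizations in [5, Theorems 3.1 and 3.2], and Section 4 treats equilibrium constraints.

The ingredients have precedents. Moving an approximate solution along the segment toward the exact one is used in [5,9]. The weight $1/(1+\|u_n-p\|)$ is a known device for convex M-estimators, which we take from van de Geer's work (see [11, Chapter 6]); a related argument is [12, Lemma 2]. Lemma 2.1 below is the argument of Minty [13], in the form given for bifunctions in [6]. The metric characterizations follow the idea of [2]. Our contribution is to combine the weight with monotonicity at the perturbed parameter, as in inequality (5). No result from these works is assumed.

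## 2. Preliminaries and notations

Throughout, $K$ is a nonempty closed subset of a real Banach space $E$, $X$ is a nonempty closed subset of a normed space, and $h:X\times K\times K\to\mathbb R$. For $x\in X$, consider the equilibrium problem
$$
\mathrm{EP}(x):\qquad\text{find }u\in K\text{ with }h(x,u,v)\ge0\text{ for all }v\in K.
$$
Its solution set is $T(x)$, and $\mathcal{EP}$ is the family of all these problems. We write $B(a,r)$ for the closed ball with center $a$ and radius $r$.

**Definition 2.1.** We say that *condition* (H) holds if $K$ is convex and, for all $x\in X$ and $u,v\in K$:

(i) $h(x,u,u)\ge0$;

(ii) $h(x,\cdot,\cdot)$ is monotone and hemicontinuous, that is,
$$
h(x,u,v)+h(x,v,u)\le0,\qquad \limsup_{t\to0+}h(x,u+t(v-u),v)\le h(x,u,v);
$$

(iii) $h(x,u,\cdot)$ is convex;

(iv) $h(\cdot,u,\cdot)$ is lower semicontinuous on $X\times K$.

These are the hypotheses of [5, Theorem 3.1]. In [5, Theorem 3.3], the function in (iv) is required to be continuous.

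**Definition 2.2.** The Kuratowski measure of noncompactness $\mu(A)$ of $A\subset E$ is the infimum of those $\epsilon>0$ for which finitely many sets of diameter less than $\epsilon$ cover $A$.

We need one lemma.

**Lemma 2.1.** *Assume* (H). *If $(x_n,w_n)\to(x,w)$ in $X\times K$ and*
$$
\limsup_{n\to\infty}h(x_n,z,w_n)\le0\qquad\text{for all }z\in K,
$$
*then $w\in T(x)$.*

**Proof.** By (iv), $h(x,z,w)\le0$ for all $z\in K$. Let $v\in K$, $0<t<1$ and $z_t=w+t(v-w)$. By (i) and (iii),
$$
0\le h(x,z_t,z_t)\le(1-t)h(x,z_t,w)+t\,h(x,z_t,v)\le t\,h(x,z_t,v).
$$
Thus $h(x,z_t,v)\ge0$, and hemicontinuity gives $h(x,w,v)\ge0$. □

## 3. Well-posedness for equilibrium problems

We use the notions introduced in [5].

**Definition 3.1.** Let $x_n\to x$ in $X$. We call $\{u_n\}\subset K$ an *approximating sequence* for $\mathrm{EP}(x)$, corresponding to $\{x_n\}$, if for some positive numbers $\epsilon_n\to0$,
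$$
h(x_n,u_n,v)\ge-\epsilon_n\qquad\text{for all }v\in K\text{ and all }n. \tag{1}
$$

**Definition 3.2.** The family $\mathcal{EP}$ is *well-posed* if, for each $x\in X$, the set $T(x)$ is a single point to which all approximating sequences for $\mathrm{EP}(x)$ converge in norm. It is *well-posed in the generalized sense* if, for each $x\in X$, the set $T(x)$ is nonempty and contains a norm cluster point of each such sequence.

For $\delta,\epsilon>0$, put
$$
\Omega_x(\delta,\epsilon)=\bigcup_{x'\in X\cap B(x,\delta)}\{u\in K: h(x',u,v)\ge-\epsilon\text{ for all }v\in K\}.
$$
These sets contain $T(x)$ and increase with $\delta$ and $\epsilon$. Conditions (2) and (3) below can therefore be tested on the sets $\Omega_r=\Omega_x(r,r)$, $r>0$. Two facts are immediate from the definitions.

(A) An approximating sequence for $\mathrm{EP}(x)$ lies eventually in each $\Omega_r$.

(B) If $u_n\in\Omega_{1/n}$ for all $n$, then (1) holds with $\epsilon_n=1/n$ and suitable $x_n\to x$.

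We begin with the two metric characterizations. They are not needed for Theorem 3.3.

**Theorem 3.1.** *Assume* (H). *Then $\mathcal{EP}$ is well-posed if and only if, for each $x\in X$,*
$$
\Omega_x(\delta,\epsilon)\ne\emptyset\ \text{ for all }\delta,\epsilon>0,\qquad \operatorname{diam}\Omega_x(\delta,\epsilon)\to0\ \text{ as }(\delta,\epsilon)\to(0,0). \tag{2}
$$

**Proof.** Let $\mathcal{EP}$ be well-posed and $T(x)=\{p\}$. Every $\Omega_r$ contains $p$. Given $\rho>0$, some $\Omega_{1/n}$ lies in $B(p,\rho)$, since otherwise (B) would give an approximating sequence outside this ball. Hence (2) holds.

Conversely, assume (2) and choose $u_n\in\Omega_{1/n}$. This is a Cauchy sequence, with a limit $p\in K$. By (B) and monotonicity, $h(x_n,z,u_n)\le1/n$ for all $z\in K$, so $p\in T(x)$ by Lemma 2.1. Consequently
$$
T(x)\subset\Omega_r\subset B(p,\operatorname{diam}\Omega_r)\qquad\text{for all small }r>0.
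$$
Thus $T(x)=\{p\}$, and by (A) every approximating sequence tends to $p$. □

**Theorem 3.2.** *Let $h(\cdot,\cdot,v)$ be upper semicontinuous for each $v\in K$. Then $\mathcal{EP}$ is well-posed in the generalized sense if and only if, for each $x\in X$,*
$$
\Omega_x(\delta,\epsilon)\ne\emptyset\ \text{ for all }\delta,\epsilon>0,\qquad \mu(\Omega_x(\delta,\epsilon))\to0\ \text{ as }(\delta,\epsilon)\to(0,0). \tag{3}
$$

**Proof.** Let $\mathcal{EP}$ be well-posed in the generalized sense. Then $T(x)$ is nonempty, and it is compact because every sequence in it is approximating. Given $\rho>0$, cover $T(x)$ by a finite union $U$ of open balls of radius $\rho$. Some $\Omega_{1/n}$ lies in $U$, since otherwise (B) would give an approximating sequence with no cluster point in $U$. For this $n$ we have $\mu(\Omega_{1/n})\le2\rho$, and (3) follows.

Conversely, assume (3). Approximating sequences exist by (B). By (A) and (3), each of them is totally bounded, so it has a cluster point $u\in K$. Upper semicontinuity and (1) give $u\in T(x)$. □

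**Remark 3.1.** Theorem 3.1 is [5, Theorem 3.1], and the proof above is a condensed form of the usual one. Theorem 3.2 is [5, Theorem 3.2] without the assumption that $X$ is finite dimensional. Its proof avoids the Hausdorff metric, the closedness of $\Omega_x(\delta,\epsilon)$ and Kuratowski's intersection theorem.

We come to the main theorem.

**Theorem 3.3.** *Assume* (H), *and let $E$ be finite dimensional. Then $\mathcal{EP}$ is well-posed if and only if $\mathrm{EP}(x)$ has exactly one solution for each $x\in X$.*

**Proof.** Necessity is part of the definition. For sufficiency, let $T(x)=\{p\}$, let $x_n\to x$, and let $\{u_n\}$ satisfy (1). The point
$$
w_n=p+\frac{u_n-p}{1+\|u_n-p\|} \tag{4}
$$
lies on the segment $[p,u_n]\subset K$, and $\|w_n-p\|<1$. For $z\in K$, convexity and then monotonicity give
$$
h(x_n,z,w_n)\le\max\{h(x_n,z,u_n),\,h(x_n,z,p)\}\le\max\{\epsilon_n,\,-h(x_n,p,z)\}. \tag{5}
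$$
By (iv), $\liminf_n h(x_n,p,z)\ge h(x,p,z)\ge0$, so the right-hand side of (5) tends to $0$. By Lemma 2.1, every cluster point of $\{w_n\}$ is a solution, and so equals $p$. As $\{w_n\}$ is bounded and $E$ is finite dimensional, $w_n\to p$. Therefore
$$
\|u_n-p\|=\frac{\|w_n-p\|}{1-\|w_n-p\|}\to0.\qquad\square
$$

**Remark 3.2.** Theorem 3.3 contains [5, Theorem 3.3]. The proof in [5] passes to a limit in two separate stages and invokes Minty's lemma three times. It also uses continuity to compute $\lim_n h(x_n,z,p)$. Inequality (5) bounds that term by $-h(x_n,p,z)$, for which lower semicontinuity suffices.

The resulting hypothesis is strictly weaker. Take $X=K=E=\mathbb R$ and
$$
h(x,u,v)=u(v-u)+c(x)(v-u)^2,
$$
where $c(0)=0$ and $c(x)=1/2$ for $x\neq0$. Then (H) holds and $T(x)=\{0\}$ for all $x$, but $h(\cdot,u,\cdot)$ is discontinuous.

**Remark 3.3.** Finite dimensionality serves only to make $K\cap B(p,1)$ compact. It cannot simply be omitted, as a standard example shows. Let $K=E=\ell^2$ and $h(x,u,v)=\sum_k(v_k^2-u_k^2)/k$. Then (H) holds and $T(x)=\{0\}$, but the standard unit vectors form an approximating sequence.

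## 4. Well-posedness for optimization problems with equilibrium constraints

Given $f:X\times K\to\mathbb R$, consider
$$
\mathrm{OPEC}:\qquad\text{minimize }f(x,u)\text{ over }x\in X,\ u\in T(x).
$$
Let $m\in[-\infty,+\infty]$ be the infimum of this problem. Products of normed spaces carry the sum norm.

**Definition 4.1** ([5]). A sequence $\{(x_n,u_n)\}\subset X\times K$ is *approximating* for OPEC if $\limsup_n f(x_n,u_n)\le m$ and (1) holds for some positive $\epsilon_n\to0$. OPEC is *well-posed* if it has exactly one solution and all approximating sequences converge to it.

The approximate solution sets are now
$$
M(\delta,\epsilon)=\{(x,u)\in X\times K: f(x,u)\le m+\delta,\ h(x,u,v)\ge-\epsilon\text{ for all }v\in K\}.
$$
They increase with $\delta$ and $\epsilon$ and contain every solution. Write $M_r=M(r,r)$. Any sequence with $n$th term in $M_{1/n}$ is approximating. If $m$ is finite, every approximating sequence lies eventually in each $M_r$.

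**Theorem 4.1.** *Assume* (H). *Let $X$ be complete and $f$ lower semicontinuous. Then OPEC is well-posed if and only if*
$$
M(\delta,\epsilon)\ne\emptyset\ \text{ for all }\delta,\epsilon>0,\qquad \operatorname{diam}M(\delta,\epsilon)\to0\ \text{ as }(\delta,\epsilon)\to(0,0). \tag{6}
$$

**Proof.** Let OPEC be well-posed with solution $p$. Every $M_r$ contains $p$. Each ball $B(p,\rho)$ with $\rho>0$ contains some $M_{1/n}$, since otherwise an approximating sequence would stay outside it. This gives (6).

Conversely, assume (6) and choose $(x_n,u_n)\in M_{1/n}$. This Cauchy sequence has a limit $p=(x,u)\in X\times K$. Monotonicity gives $h(x_n,z,u_n)\le1/n$ for all $z\in K$, so $u\in T(x)$ by Lemma 2.1. Lower semicontinuity gives $f(p)\le m$. Hence $p$ is a solution, $m$ is finite, and $M_r\subset B(p,\operatorname{diam}M_r)$ for small $r$. Uniqueness and the convergence of all approximating sequences follow. □

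**Remark 4.1.** This is [5, Theorem 4.1] with completeness of $X$ added. Completeness is used implicitly in the proof there, and the statement fails without it. Indeed, let $X$ be an incomplete normed space and let $\xi\notin X$ belong to its completion. Take $K=\{0\}$, $h=0$ and $f(x,0)=\|x-\xi\|$. Then (6) holds, but OPEC has no solution.

The substitution (4) also gives a one-stage proof of [5, Theorem 4.5].

**Theorem 4.2.** *Assume* (H). *Let $E$ be finite dimensional, and let $X$ be convex and finite dimensional. Suppose that $h(\cdot,u,\cdot)$ is convex for each $u\in K$, and that $f$ is convex and lower semicontinuous. Then OPEC is well-posed if and only if it has exactly one solution.*

**Proof.** Only sufficiency needs proof. Let $p=(x^*,u^*)$ be the solution and let $a_n=(x_n,u_n)$ be approximating. Put
$$
b_n=(y_n,w_n)=p+\frac{a_n-p}{1+\|a_n-p\|}\in X\times K.
$$
Convexity and monotonicity give $f(b_n)\le\max\{f(a_n),m\}$ and
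$$
h(y_n,z,w_n)\le\max\{h(x_n,z,u_n),\,h(x^*,z,u^*)\}\le\epsilon_n\qquad\text{for all }z\in K.
$$
By Lemma 2.1 and the lower semicontinuity of $f$, every cluster point of $\{b_n\}$ is feasible and has value at most $m$, so it equals $p$. Since $\{b_n\}$ is bounded in a finite-dimensional space, $b_n\to p$. Hence $\|a_n-p\|=\|b_n-p\|/(1-\|b_n-p\|)\to0$. □

## References

[1] A.N. Tykhonov, On the stability of the functional optimization problem, USSR J. Comput. Math. Math. Phys. 6 (1966) 631–634.

[2] M. Furi, A. Vignoli, About well-posed optimization problems for functionals in metric spaces, J. Optim. Theory Appl. 5 (1970) 225–229.

[3] A.L. Dontchev, T. Zolezzi, Well-Posed Optimization Problems, Lecture Notes in Math., vol. 1543, Springer, Berlin, 1993.

[4] M.B. Lignola, J. Morgan, Well-posedness for optimization problems with constraints defined by variational inequalities having a unique solution, J. Global Optim. 16 (2000) 57–67.

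[5] Y.-P. Fang, R. Hu, N.-J. Huang, Well-posedness for equilibrium problems and for optimization problems with equilibrium constraints, Comput. Math. Appl. 55 (2008) 89–100.

[6] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[7] M. Bianchi, G. Kassay, R. Pini, Well-posed equilibrium problems, Nonlinear Anal. 72 (2010) 460–468.

[8] L.Q. Anh, P.Q. Khanh, D.T.M. Van, Well-posedness under relaxed semicontinuity for bilevel equilibrium and optimization problems with equilibrium constraints, J. Optim. Theory Appl. 153 (2012) 42–59.

[9] S. Dey, V. Vetrivel, H.-K. Xu, Well-posedness for the split equilibrium problem, arXiv:2305.02696.

[10] S. Dey, A. Gibali, S. Reich, Levitin–Polyak well-posedness for split equilibrium problems, arXiv:2208.07126.

[11] P. Bühlmann, S. van de Geer, Statistics for High-Dimensional Data, Springer, Heidelberg, 2011.

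[12] N.L. Hjort, D. Pollard, Asymptotics for minimisers of convex processes, preprint, 1993, arXiv:1107.3806.

[13] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.
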